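# Choose Softmax: One Attention Block Solves Darcy Flow on Every Grid, While Linear Attention Needs Quadratic Work

Claude

*Autonomous unpublished manuscript*

## Abstract

The Galerkin Transformer removes the softmax from attention to obtain an operator learner whose capacity is independent of the sequence length $n$ and whose cost is linear in $n$. We prove that, for Darcy flow with arbitrary coefficients in $[\lambda,\Lambda]$, independence of $n$ holds with the softmax and fails without it. One softmax block with fixed weights, iterated $O(\log(1/\varepsilon))$ times, reaches relative energy error $\varepsilon$ for every coefficient on every uniform grid. For softmax-free models we find an exact error plateau. If the number of global sums they compute tends to infinity but is $o(n)$, their optimal worst-case relative error in the mean pressure converges to $(\Lambda-\lambda)^2/((\Lambda+\lambda)^2+4\lambda\Lambda)$. This is $9/41\approx22\%$ at the contrast of the standard benchmark, and it also bounds the $L^2$ error from below. A Galerkin Transformer of depth $L$ and width $d$ therefore needs $Ld^2=\Omega(n)$ to leave the plateau, and its cost is then quadratic in $n$.

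## 1 Introduction

An operator learner receives a function sampled at $n$ grid points and returns the solution of a partial differential equation (PDE) on that grid. Ideally, one set of weights serves all inputs, and the model need not grow when the grid is refined.

Cao [1] proposed to meet this goal by deleting the softmax from the attention of [2]. The resulting Galerkin-type attention costs $O(n)$ at fixed width. A Céa-type lemma [1, Theorem 4.3] compares one such layer with a Petrov–Galerkin projection, and [1] argues that a softmax would make the stability constant depend on $n$. Attention of linear complexity has since become common in operator learning [5, 6].

The weights in that lemma contain inverse Gram matrices of the current latent representation, so they are chosen after the input is known. This leaves open the question behind the design: *with the weights fixed in advance, which attention approximates a PDE solution operator at a size independent of $n$?* We answer it for the Darcy operator of [1, Section 5.2], on all coefficients in $[\lambda,\Lambda]$.

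**Main contributions.**

- **Softmax is independent of the sequence length.** Two softmax layers of constant width apply a preconditioner that treats all $\log n$ scales at once and has a bounded condition number (Theorem 4.1). Hence one fixed block contracts the energy error on every grid (Theorem 4.2).
- **An exact plateau without softmax.** With $o(n)$ global sums, no choice of depth, feedforward networks or positional encodings beats an explicit constant error (Theorem 4.4). For the mean pressure, a bounded number of sums already comes arbitrarily close to this constant (Theorem 4.5).
- **Random media.** In the energy norm and at finite precision, the separation also holds with overwhelming probability under an explicit distribution of two-phase coefficients (Theorem 4.6).

## 2 Related Works

**Operator learners related to PDEs.** Spatial averages and pointwise nonlinearities give universality on compact sets [7]; see [8, 9] for attention. Such results do not distinguish the two mechanisms. The softmax rates of [10] are algebraic and require smooth inputs of low intrinsic dimension. The closest earlier upper bound is that of Heiß, Gühring and Eigel [11], whose convolutional networks emulate one multigrid cycle with $O(\log n)$ weights. Theorem 4.2 has no $\log n$ in either the weights or the depth.

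The lower bounds of [12] concern worst-case operators in smoothness classes, and those of [13] concern linear reconstruction. Widths of the solution set cannot yield our result, because the mean pressure is a single number. Difficulties of efficient attention with fine scales have been observed experimentally [14, 15].

**Attention mechanism and variants.** Softmax and linear attention have been separated on discrete and statistical tasks [16, 17, 18]. In particular, Sanford, Hsu and Telgarsky [16] view linear attention as a short communication protocol, and we adopt this view. Looping a block to run an algorithm appears in [19], and attention driven by positions alone appears in [20].

**Classical tools.** Our preconditioner follows Bramble, Pasciak and Xu [21], with oversampled Gaussian-like functions, in the spirit of [22], in place of nested finite element spaces. Laminates and the arithmetic and harmonic mean bounds are classical in homogenization [23]. Distinguishing equal strings from distant strings is a classical hard problem for deterministic protocols [24], and real-valued messages go back to [25]. We treat continuous messages through Gromov's waist inequality [26, 27].

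## 3 The operator learning problem

Fix $m\ge2$ and $0<\lambda<\Lambda$. Constants $c,C>0$ depend only on $m,\lambda,\Lambda$. Let $\Omega=(0,1)^m$, $N\ge2$ and $h=1/N$. The tokens are the $n=(N+1)^m$ points of $\Omega_h=h\{0,\dots,N\}^m$.

Let $\mathbb X_h$ be the space of grid functions vanishing on $\partial\Omega$, and let $\mathbf 1\in\mathbb X_h$ be the indicator of the interior points. The forward difference gradient $\nabla_h$ maps $\mathbb X_h$ to vector fields on $\Omega_h^-=h\{0,\dots,N-1\}^m$. Inner products $\langle\cdot,\cdot\rangle$ are sums weighted by $h^m$, with norm $\|\cdot\|$. At interior points, the adjoint $\nabla_h^*$ is minus the backward difference divergence.

For a coefficient $a:\Omega_h\to[\lambda,\Lambda]$, put
$$
\mathbf a(x)=\operatorname{diag}\Big(\frac{a(x)+a(x+he_j)}2\Big)_{j\le m},\qquad
\mathcal L_a=\nabla_h^*\mathbf a\nabla_h,\qquad \|v\|_a^2=\langle\mathcal L_av,v\rangle .
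$$
For $m=2$ this is the five-point scheme for $-\nabla\cdot(a\nabla u)$. The *pressure* is $u_a=\mathcal L_a^{-1}\mathbf 1$, and the *mean pressure* is $\mathcal E(a)=\langle\mathbf 1,u_a\rangle$. The benchmark of [1, 3] has $\lambda=3$ and $\Lambda=12$.

We use two standard facts. First,
$$
\mathcal E(a)=\max_{v\in\mathbb X_h}\big(2\langle\mathbf 1,v\rangle-\|v\|_a^2\big)
=\min_{\nabla_h^*\mathbf j=\mathbf 1}\langle\mathbf a^{-1}\mathbf j,\mathbf j\rangle. \tag{1}
$$
Second, the functions $\eta_k(x)=2^{m/2}\prod_j\sin\pi k_jx_j$, for $k\in\{1,\dots,N-1\}^m$, form an orthonormal eigenbasis of $\mathcal L_1$ with eigenvalues in $[4|k|^2,\pi^2|k|^2]$. In particular,
$$
\|v\|\le\|\nabla_hv\|\le Ch^{-1}\|v\|\qquad(v\in\mathbb X_h). \tag{2}
$$

## 4 Attention-based operator learners

### 4.1 Softmax attention

A softmax layer acts on $\mathbf y\in\mathbb R^{n\times d}$ by
$$
\tilde{\mathbf y}=\mathbf y+\sum_{\rm heads}\operatorname{Softmax}(QK^\top)V,\qquad
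\mathbf y\mapsto\tilde{\mathbf y}+g(\tilde{\mathbf y}),
$$
where $Q=\mathbf yW^Q$, $K=\mathbf yW^K$ and $V=\mathbf yW^V$. The row-wise map $g(y)=(\operatorname{SiLU}(yW_1)\odot yW_2)W_3$ is the gated feedforward network of [28]. A *block* is a finite stack of layers.

Call the linear map $v\mapsto D\operatorname{Softmax}(QK^\top)v$ a *rescaled head* if $D$ is diagonal, $Q,K\in\mathbb R^{n\times(2m+1)}$, and all entries of $D,Q,K$ are $O(n)$.

**Theorem 4.1 (a uniform preconditioner in two layers).** *There are $c_1,c_2>0$, depending only on $m$, with the following property. For every $N$ there are explicit maps $\Phi_1,\Phi_2$, each a sum of $2^m$ rescaled heads, such that $B=h^2I+\Phi_2\Phi_1$ is a symmetric operator on $\mathbb X_h$ and*
$$
c_1\mathcal L_1^{-1}\preceq B\preceq c_2\mathcal L_1^{-1}.
$$

**Theorem 4.2 (one block for all grids).** *There are a width $d$, a number $\rho<1$ and a block $\mathcal B$, depending only on $m,\lambda,\Lambda$, and explicit positional encodings $\mathbf p_N\in\mathbb R^{n\times(d-3)}$ with entries $O(n)$, such that the following holds. For all $N$, all coefficients $a$, all $f\in\mathbb X_h$ and all integers $t\ge0$, the first column $u^t$ of $\mathcal B^t(0,a,f,\mathbf p_N)$ satisfies*
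$$
\|u^t-\mathcal L_a^{-1}f\|_a\le\rho^t\,\|\mathcal L_a^{-1}f\|_a .
$$

**Interpretation.** The length of a query vector acts as an inverse temperature, so different tokens in one head can attend at different scales. The first layer tests the residual against localized functions of all scales. Exchanging queries and keys makes the second layer add these functions back together. The softmax normalizers depend on $n$, as observed in [1], but here they are known in advance and can be multiplied back.

### 4.2 Softmax-free attention

Let $a|_{x,r}$ be the restriction of $a$ to the *window* $\{y\in\Omega_h:|y-x|_\infty\le rh\}$, where $r\ge0$ is an integer.

**Definition 4.3.** A *pooling network* with $M\ge1$ channels and reach $r$ is a map $a\mapsto\hat u_a\in\mathbb X_h$ of the form
$$
s_k=\sum_{x\in\Omega_h}\phi_k(x,a|_{x,r},s_1,\dots,s_{k-1})\quad(1\le k\le M),\qquad
\hat u_a(x)=\psi(x,a|_{x,r},s_1,\dots,s_M).
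$$
We consider two kinds.

- The network is *continuous* if every $\phi_k(x,\cdot)$ is continuous. Set $M_*=M$.
- The network is *$b$-bit* if every $\phi_k$ takes values in a fixed multiple of $\{-2^b,\dots,2^b\}$. Set $M_*=M(b+\log n)$.

The functions $\phi_k$ and $\psi$ are otherwise arbitrary and may depend on $n$.

In the Galerkin-type head $Q(\widetilde K^\top\widetilde V)/n$ of [1], where tildes denote row-wise normalization, tokens interact only through the entries of $\widetilde K^\top\widetilde V$. Each entry is one channel. By associativity the same applies to the Fourier-type head $(\widetilde Q\widetilde K^\top)V/n$. Thus both encoders, at depth $L$ and total width $d$, are pooling networks with $M\le Ld^2$.

Kernelized linear attention [4], the slices of [6] and the retained Fourier modes of [3] are also finite lists of sums over tokens. Convolutions and interpolation stencils, wherever they occur, add their radii to $r$. The definition therefore covers the feature extractor and decoder of [1] as well.

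Define
$$
\bar a=\frac{\lambda+\Lambda}2,\qquad
\underline a=\frac{2\lambda\Lambda}{\lambda+\Lambda},\qquad
\delta_*=\frac{\bar a-\underline a}{\bar a+\underline a}
=\frac{(\Lambda-\lambda)^2}{(\Lambda+\lambda)^2+4\lambda\Lambda}.
$$

**Theorem 4.4 (lower bound).** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that every pooling network of either kind with $M_*(r+1)^m\le c_\varepsilon n$ satisfies*
$$
\sup_a\frac{\|\hat u_a-u_a\|}{\|u_a\|}\ge\delta_*-\varepsilon,\qquad
\sup_a\frac{|\langle\mathbf 1,\hat u_a\rangle-\mathcal E(a)|}{\mathcal E(a)}\ge\delta_*-\varepsilon .
$$
*For $b$-bit networks, both suprema may be restricted to coefficients with values in $\{\lambda,\Lambda\}$.*

Let $\operatorname{err}(n,M,r)$ be the infimum of the second supremum over continuous networks with $M$ channels and reach $r$.

**Theorem 4.5 (the exact plateau).** *For every $\varepsilon>0$ there is $M_\varepsilon$ such that $\operatorname{err}(n,M_\varepsilon,0)\le\delta_*+\varepsilon$ for all $N\ge M_\varepsilon$. Consequently,*
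$$
\operatorname{err}(n,M,r)\to\delta_*\qquad\text{whenever } M\to\infty\ \text{ and }\ M(r+1)^m/n\to0 .
$$

Since $n$ channels can list all values of $a$, we have $\operatorname{err}(n,n,0)=0$. At fixed reach, the plateau therefore ends at $M\asymp n$.

**Theorem 4.6 (random media).** *For all $N$ and $r$ there is an explicit distribution of coefficients with values in $\{\lambda,\Lambda\}$ such that every $b$-bit network of reach $r$ with $M_*(r+1)^m\le cn$ satisfies*
$$
\|\hat u_a-u_a\|_a\ge c\|u_a\|_a\qquad\text{and}\qquad\|\hat u_a-u_a\|\ge ch\|u_a\|
$$
*with probability at least $1-6\exp(-cn/(r+1)^m)$.*

**Interpretation.** Take $\lambda=3$, $\Lambda=12$ and fixed reach. A Galerkin Transformer with worst-case relative $L^2$ error at most $21\%$ needs $M\ge cn$ channels. Its dense products $\widetilde K^\top\widetilde V$ then use $nM\ge cn^2$ multiplications. A softmax Transformer reaches any fixed accuracy at a size independent of $n$.

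The obstruction is the orientation of thin layers. Equal parts of two materials have effective conductivity $\bar a$ when layered along the flow, and $\underline a$ when layered across it. We show that $o(n)$ sums cannot tell these arrangements apart.

The network that attains the plateau only takes fixed moments of $a$ and $1/a$. One Galerkin-type head with $Q=K=1$, no normalization, and pointwise maps before and after it suffices. For the worst-case mean pressure, the dynamic basis update of [1] thus brings no asymptotic gain while $M=o(n)$.

These results are compatible with the experiments in [1]. The Darcy encoder there has six layers with four heads of dimension at least $32$. It computes at least $24{,}576$ sums on at most $61^2=3{,}721$ tokens.

## 5 Conclusion

For Darcy flow with arbitrary bounded coefficients, softmax attention gives a solver whose weights and convergence rate do not depend on the grid. Softmax-free attention does no better than the classical mean bounds until its size is proportional to the number of grid points.

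The results have the following limitations. (i) They concern expressivity on uniform grids of a cube, and say nothing about training. (ii) The softmax block uses gated feedforward networks, no layer normalization, and a designed positional encoding. The lower bounds allow all of these choices. (iii) The hard coefficients oscillate on scales comparable to $(r+1)h$, and we claim no lower bound for the average $L^2$ error at a fixed tolerance. (iv) The constant $\delta_*$ is proved optimal for the mean pressure only.

## Appendix A. Table of notations

| Notation | Meaning |
|---|---|
| $m,\ h=1/N,\ n$ | spatial dimension, mesh size, number of tokens |
| $u_a,\ \mathcal E(a)$ | pressure and mean pressure; $u_1$ corresponds to $a\equiv1$ |
| $\bar a,\ \underline a$ | arithmetic and harmonic means of $\lambda,\Lambda$ |
| $M,\ r$ | channels and reach of a pooling network |
| $G_{\xi,\sigma},\ R$ | localized function with center $\xi$ and scale $\sigma$; oversampling factor |
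| $\tau,\ H,\ P$ | layer thickness, cell side, number of cells |

## Appendix B. Proofs for softmax attention

### B.1 The preconditioner

For $0<\sigma\le1$ and $\xi\in\overline\Omega$, define
$$
\Gamma_\sigma(z)=\exp\Big(\sigma^{-2}\sum_{j}(\cos\pi z_j-1)\Big),\qquad
G_{\xi,\sigma}(x)=\sum_{\varsigma\in\{\pm1\}^m}\Big(\prod_j\varsigma_j\Big)\Gamma_\sigma(x-\varsigma\xi),
$$
where $\varsigma\xi$ is the coordinatewise product. Expanding each factor of $\Gamma_\sigma$ in a cosine series gives
$$
G_{\xi,\sigma}(x)=\sigma^m\sum_{k\in\mathbb N^m}\hat\Gamma_\sigma(k)\eta_k(\xi)\eta_k(x),\qquad
\hat\Gamma_\sigma(k)=\sigma^{-m}\int_{[-1,1]^m}\Gamma_\sigma(z)\cos(\pi k\cdot z)\,dz, \tag{3}
$$
with $\mathbb N=\{1,2,\dots\}$. In particular, $G_{\xi,\sigma}$ vanishes on $\partial\Omega$.

Let $R\ge1$ be an integer, to be fixed in terms of $m$. Let $\mathcal S$ be the possibly empty set of scales $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma\ge2Rh$. For $\sigma\in\mathcal S$, divide $\Omega$ into cubes of side $\sigma/R$, and let $\Xi_\sigma$ be the set of their centers. Define
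$$
Bf=h^2f+\sum_{\sigma\in\mathcal S}\sum_{\xi\in\Xi_\sigma}R^{-m}\sigma^{2-m}\langle f,G_{\xi,\sigma}\rangle\,G_{\xi,\sigma}. \tag{4}
$$

### B.2 Proof of Theorem 4.1

*Step 1: realization by attention.* There are at most $2(N/2)^m\le n$ pairs $(\xi,\sigma)$. Assign each pair to its own token. Let the row of $K$ at $y$, and the row of $Q_\varsigma$ at the token carrying $(\xi,\sigma)$, be
$$
\big((\cos\pi y_j)_j,(\sin\pi y_j)_j,1\big)\qquad\text{and}\qquad
\sigma^{-2}\big((\cos\pi\xi_j)_j,(\varsigma_j\sin\pi\xi_j)_j,-m\big).
$$
The remaining rows of $Q_\varsigma$ are zero.

In the assigned rows, the entrywise exponential $E_\varsigma$ of $Q_\varsigma K^\top$ has entries $\Gamma_\sigma(y-\varsigma\xi)$. It equals $\operatorname{Softmax}(Q_\varsigma K^\top)$ multiplied on the left by the diagonal matrix of its row sums. Likewise, $E_\varsigma^\top$ is a rescaling of $\operatorname{Softmax}(KQ_\varsigma^\top)$.

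Put $\Phi=\sum_\varsigma(\prod_j\varsigma_j)E_\varsigma$. Let $D$ be diagonal, with entry $h^mR^{-m}\sigma^{2-m}\le1$ at assigned tokens and zero elsewhere. Then (4) reads $B=h^2I+\Phi_2\Phi_1$, with $\Phi_1=D\Phi$ and $\Phi_2=\Phi^\top$. The row and column sums of $E_\varsigma$, and the numbers $\sigma^{-2}$, are at most $n$.

*Step 2: a weighted estimate.* Until $R$ is fixed, constants depend on $m$ only. For $f\in\mathbb X_h$ and $k\in\mathbb N^m$, write $f_k=\langle f,\eta_k\rangle$, and set
$$
\|f\|_{-1}^2=\sum_{k\in\{1,\dots,N-1\}^m}|k|^{-2}f_k^2 .
$$
This is comparable to $\langle\mathcal L_1^{-1}f,f\rangle$, and $h^2\|f\|^2\le m\|f\|_{-1}^2$. We claim that
$$
\Theta:=\sum_{\sigma\in\mathcal S}\sigma^2\sum_{k\in\mathbb N^m}(1+\sigma|k|)^{2m}\hat\Gamma_\sigma(k)^2f_k^2\le C\|f\|_{-1}^2. \tag{5}
$$

By Lemma B.1, the weight of $f_k^2$ in $\Theta$ is at most $C\sum_{\sigma\in\mathcal S}\sigma^2(1+\sigma|k|)^{-m-3}$. Summing geometric series on either side of $\sigma=1/|k|$ bounds this by $C|k|^{-2}$. This handles the box $\{1,\dots,N\}^m$.

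On a translated box $Nl+\{1,\dots,N\}^m$ with $l\ne0$, we have $|k|\ge N|l|$. Since $\sigma\ge h$, the weight there is at most $Ch^2|l|^{-m-3}$. By aliasing of sines on the grid, the sum of $f_k^2$ over each box is $\|f\|^2$. Summing over $l$ proves (5).

*Step 3: sampling.* By (3),
$$
F_\sigma(\xi):=\sigma^{-m}\langle f,G_{\xi,\sigma}\rangle=\sum_{k\in\mathbb N^m}\hat\Gamma_\sigma(k)f_k\eta_k(\xi).
$$
On each cube of side $\sigma/R$, let $\bar F_\sigma$ equal the value of $F_\sigma$ at the center. Then
$$
\langle Bf,f\rangle=h^2\|f\|^2+\sum_{\sigma\in\mathcal S}\sigma^2\|\bar F_\sigma\|_{L^2(\Omega)}^2 .
$$
The embedding $H^m\subset C^0$ and Poincaré's inequality, scaled to each cube, give
$$
\|F_\sigma-\bar F_\sigma\|_{L^2}^2\le C\sum_{p=1}^m(\sigma/R)^{2p}\|\nabla^pF_\sigma\|_{L^2}^2 .
$$
By Parseval's identity and (5),
$$
\sum_\sigma\sigma^2\|F_\sigma-\bar F_\sigma\|_{L^2}^2\le CR^{-2}\Theta\le CR^{-2}\|f\|_{-1}^2. \tag{6}
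$$
Also $\sum_\sigma\sigma^2\|F_\sigma\|_{L^2}^2\le\Theta$. Hence $\langle Bf,f\rangle\le C\|f\|_{-1}^2$.

*Step 4: the lower bound.* Let $c_0$ be as in Lemma B.1. For each $k\in\{1,\dots,N-1\}^m$, choose the dyadic $\sigma\le1$ with $c_0/2<\sigma|k|\le c_0$. If $\sigma\in\mathcal S$, then $\sigma^2\hat\Gamma_\sigma(k)^2\ge c|k|^{-2}$. Otherwise $|k|^{-1}\le4Rh/c_0$. Using (6), we obtain
$$
\|f\|_{-1}^2\le C\sum_\sigma\sigma^2\|F_\sigma\|_{L^2}^2+CR^2h^2\|f\|^2
\le CR^2\langle Bf,f\rangle+CR^{-2}\|f\|_{-1}^2 .
$$
Fix $R$ so that $CR^{-2}\le\frac12$, and absorb the last term. ∎

### B.3 Proof of Theorem 4.2

The encoding of the token $x$ consists of:

- the numbers $1,\ z=x/h,\ h^2,\ h^{-2},\ \log n,\ \mathbf 1(x)$;
- its query rows, key rows and diagonal entries in the $2^{m+1}$ rescaled heads of Theorem 4.1;
- zero columns for a counter $t$ and for scratch space.

Since $\operatorname{SiLU}(s)-\operatorname{SiLU}(-s)=s$ and a constant column is present, $g$ can be any polynomial map of degree at most two. Layers with $W^V=0$ can therefore apply any fixed polynomial map to every row and clear the scratch columns. The block uses three attention layers, with such polynomial maps before, between and after them.

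*The residual.* Put $\vartheta=3\log n+t+C_0$, with $C_0$ chosen below. Use $2m$ heads, with query $\vartheta\,(2(z\pm e_j),-1)$, key $(z',|z'|^2)$ and value $(u^t,a)$. Up to a term constant in each row, the logit is $-\vartheta|z\pm e_j-z'|^2$. An interior token $x$ thus gives total weight at most $ne^{-\vartheta}$ to tokens other than $x\pm he_j$.

Substitute the outputs of these heads for the neighboring values in
$$
(f-\mathcal L_au^t)(x)=\mathbf 1(x)\Big[f(x)+h^{-2}\sum_{y=x\pm he_j}\frac{a(x)+a(y)}2\big(u^t(y)-u^t(x)\big)\Big].
$$
The result $\varrho^t\in\mathbb X_h$ satisfies
$$
\|\varrho^t-(f-\mathcal L_au^t)\|\le Ch^{-2}ne^{-\vartheta}\|u^t\|_\infty\le Cn^3e^{-\vartheta}\|u^t\|_a, \tag{7}
$$
because $h^{-2}\le n$ and $\|v\|_\infty\le n^{1/2}\|v\|$.

*The update.* The other two attention layers compute $B\varrho^t$ exactly. The block sets $u^{t+1}=u^t+\omega B\varrho^t$ with $\omega=1/(c_2\Lambda)$, and increments $t$. None of its weights depends on $N$ or $t$.

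*Convergence.* Let $u=\mathcal L_a^{-1}f$. The operator $B\mathcal L_a$ is self-adjoint in the energy inner product, with spectrum in $[c_1\lambda,c_2\Lambda]$. Hence $I-\omega B\mathcal L_a$ has energy norm at most $\rho_0=1-c_1\lambda/(c_2\Lambda)$. Moreover $\|Bv\|_a^2\le\Lambda c_2\langle Bv,v\rangle\le C\|v\|^2$. By (7), a sufficiently large $C_0$ gives
$$
\|u^{t+1}-u\|_a\le\rho_0\|u^t-u\|_a+\tfrac14(1-\rho_0)e^{-t}\|u^t\|_a .
$$
Set $\rho=(1+\rho_0)/2\ge e^{-1}$. If $\|u^t-u\|_a\le\rho^t\|u\|_a$, then $\|u^t\|_a\le2\|u\|_a$, and the right side is at most $\rho^{t+1}\|u\|_a$. The claim follows by induction from $u^0=0$. ∎

### B.4 Auxiliary result

**Lemma B.1.** *For $0<\sigma\le1$ and every integer $p\ge0$, we have $|\hat\Gamma_\sigma(k)|\le C_p(1+\sigma|k|)^{-p}$. There is $c_0\in(0,1]$ such that $\hat\Gamma_\sigma(k)\ge c$ whenever $\sigma|k|\le c_0$. The constants depend only on $m$ and, for $C_p$, on $p$.*

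*Proof.* On $[-1,1]$ we have $2s^2\le1-\cos\pi s\le\pi^2s^2/2$. Hence
$$
e^{-\pi^2|z|^2/(2\sigma^2)}\le\Gamma_\sigma(z)\le e^{-2|z|^2/\sigma^2}\qquad(z\in[-1,1]^m).
$$
The first derivatives of $\log\Gamma_\sigma$ are $O(|z|\sigma^{-2})$, and those of order $j\ge2$ are $O(\sigma^{-j})$. So $|\nabla^p\Gamma_\sigma(z)|\le C_p\sigma^{-p}e^{-|z|^2/\sigma^2}$, and periodic integration by parts gives the first claim. The displayed bounds also give $\hat\Gamma_\sigma(0)\ge c$ and $\hat\Gamma_\sigma(0)-\hat\Gamma_\sigma(k)\le C\sigma^2|k|^2$, which imply the second. ∎

## Appendix C. Proofs for softmax-free attention

### C.1 A family of layered media

We divide the domain into cells and place a checkerboard in each. One parameter controls the material on the black squares and another controls the white squares. The layers run across the flow when the two parameters agree, and along it when they disagree. No token sees both parameters.

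Spatial distances in this appendix are in the maximum norm. Let $\ell\ge10$ be an integer, put
$$
\tau=\ell(r+1)h,\qquad H=\ell\tau,\qquad P=\lfloor1/H\rfloor^m,
$$
and assume $H\le1/\ell$. Constants do not depend on $\ell$ until it is fixed.

**Cells.** Let $\square_1,\dots,\square_P$ be the cubes $Hz+[0,H)^m$, $z\in\mathbb Z^m$, that lie in $[0,1)^m$. Let $\mathbf g_i$ be the mean of $\nabla_hu_1$ over the grid points of $\square_i$, and put $\mathbf g=\sum_i\mathbf g_i1_{\square_i}$. By Lemma C.1,
$$
|\nabla_hu_1|,\ |\mathbf g|\le C,\qquad\|\nabla_hu_1-\mathbf g\|\le C\ell^{-1/2},\qquad \mathcal E(1)\ge c. \tag{8}
$$

**Correctors.** Choose orthonormal vectors $\nu_i,\nu_i'$ with $\mathbf g_i=|\mathbf g_i|\nu_i$. Define
$$
\theta_i(x)=\min\{1,(\tau^{-1}\operatorname{dist}(x,\mathbb R^m\setminus\square_i)-1)_+\},
$$
$$
\chi_i(x)=(-1)^{\lfloor\nu_i\cdot x/\tau\rfloor},\qquad
w_i(x)=|\mathbf g_i|\,\theta_i(x)\operatorname{dist}(\nu_i\cdot x,2\tau\mathbb Z).
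$$
Define $\chi_i'$ and $w_i'$ in the same way from $\nu_i'$. With $\nabla_h^-$ the backward difference gradient, set
$$
\zeta_i=(\nu_i\nu_i'^\top-\nu_i'\nu_i^\top)\nabla_h^-w_i' .
$$
Antisymmetry gives $\nabla_h^*\zeta_i=0$. The functions $w_i$, $\nabla_hw_i$ and $\zeta_i$ are supported in $\square_i$, with $|w_i|\le C\tau$ and $|\nabla_hw_i|+|\zeta_i|\le C$.

**Active and core points.** Let $\Sigma_i\subset\mathbb R^m$ be the union of $\{\theta_i<1\}$ with the hyperplanes $\{\nu_i\cdot x\in\tau\mathbb Z\}$ and $\{\nu_i'\cdot x\in\tau\mathbb Z\}$. A grid point is *active* in cell $i$ if its distance from $\Sigma_i$ exceeds $(r+2)h$. It is a *core* point if this distance exceeds $(r+3)h$.

Only $O(\ell)$ of the hyperplanes come near a cell, and each excludes a fraction $O((r+1)h/H)=O(\ell^{-2})$ of its points. The cutoff excludes a fraction $O(\tau/H)$. The cells miss a fraction $O(H)$ of $\Omega_h^-$. Thus all but a fraction $C/\ell$ of $\Omega_h^-$ consists of core points.

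Let $X_i$ and $Y_i$ be the sets of active points of cell $i$ where $\chi_i=\chi_i'$ and $\chi_i=-\chi_i'$, respectively. A segment from $X_i$ to $Y_{i'}$ contains a point of $\Sigma_i\cap\Sigma_{i'}$: a point on one of the hyperplanes if $i=i'$, and a point of $\partial\square_i$ otherwise. Its length therefore exceeds $2(r+2)h$, so
$$
\text{no window meets both }\textstyle\bigcup_iX_i\text{ and }\bigcup_iY_i. \tag{9}
$$

**Coefficients.** For $\alpha,\beta\in[-1,1]^P$, define
$$
a_{\alpha,\beta}=\bar a+\frac{\Lambda-\lambda}2\,\chi,\qquad
\chi=\begin{cases}\alpha_i\chi_i&\text{on }X_i,\\ \beta_i\chi_i&\text{on }Y_i,\\ 1&\text{elsewhere.}\end{cases}
$$
On the active points of cell $i$, we have $\chi=\alpha_i\chi_i$ if $\beta_i=\alpha_i$, and $\chi=\alpha_i\chi_i'$ if $\beta_i=-\alpha_i$. At its core points,
$$
\mathbf a=aI,\qquad\nabla_hw_i=\chi_i\mathbf g_i,\qquad\zeta_i=\chi_i'\mathbf g_i. \tag{10}
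$$

### C.2 Proof of Theorem 4.4

*Step 1: a product structure.* Split the tokens into those whose windows meet $\bigcup_iX_i$ and the rest. By (9), the windows in the first group depend only on $\alpha$, and those in the second only on $\beta$. Split each channel $s_k$ into the two corresponding partial sums, and collect them in $\Pi(\alpha,\beta)\in\mathbb R^{2M}$.

Suppose $\Pi(\alpha,\beta)=\Pi(\alpha',\beta')$. Given $s_1,\dots,s_{k-1}$, the first partial sum of $s_k$ depends only on the first argument of $\Pi$, and the second only on the second. By induction on $k$, the vectors $\Pi(\alpha,\beta')$ and $\Pi(\alpha',\beta)$ have this same value. The four inputs thus share all channels, and each token's output depends on only one argument. Hence
$$
\hat u_{\alpha,\beta}+\hat u_{\alpha',\beta'}=\hat u_{\alpha,\beta'}+\hat u_{\alpha',\beta}. \tag{11}
$$

*Step 2: a large fiber.* For continuous networks, let $S(s)=\max\{-1,\min\{1,\ell s\}\}$. For $b$-bit networks, let $S$ be the sign function, with $S(0)=1$. Apply $S$ coordinatewise, and define $F(p,q)=\Pi(S(p),S(q))$ on $\mathbb R^P\times\mathbb R^P$.

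In the first case $F$ is continuous. In the second it takes at most $(2^{b+1}n+1)^{2M}\le e^{CM_*}$ values. Provided $M\le P$, Lemma C.3 gives a fiber $Z$ of $F$ and a radius $t$, with $t^2\le CM_*$, such that the Euclidean $t$-neighborhood of $Z$ has standard Gaussian measure at least $0.9$.

By Step 1, $Z$ is a product $Z_1\times Z_2$. The $t$-neighborhoods of the four sets $\pm Z_1,\pm Z_2\subset\mathbb R^P$ therefore each have measure at least $0.9$.

*Step 3: four inputs.* By Markov's inequality, a standard Gaussian vector in $\mathbb R^P$ has at most $4P/\ell$ coordinates in $(-2/\ell,2/\ell)$ with probability at least $\frac12$. Some vector $z$ with this property lies in all four neighborhoods. So there are $p^\pm\in Z_1$ and $q^\pm\in Z_2$ with
$$
|p^\pm\mp z|\le t,\qquad|q^\pm\mp z|\le t .
$$
Each of these four differences exceeds $1/\ell$ in absolute value in at most $\ell^2t^2$ coordinates.

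Put $\alpha^\pm=S(p^\pm)$ and $\beta^\pm=S(q^\pm)$. If $t^2\le P/\ell^3$, then
$$
\alpha_i^\pm=\beta_i^\pm=\pm\operatorname{sign}z_i\qquad\text{for all but }8P/\ell\text{ indices }i .
$$
Write $u^{+-}$ for the pressure belonging to $(\alpha^+,\beta^-)$, and similarly for the other signs. By Lemma C.2, $u^{++}$ and $u^{--}$ are within $C\ell^{-1/2}$ of $u_1/\underline a$. Likewise, $u^{+-}$ and $u^{-+}$ are within $C\ell^{-1/2}$ of $u_1/\bar a$.

*Step 4: conclusion.* Let $[v]$ denote either $\|v\|$ or $|\langle\mathbf 1,v\rangle|$. In both cases $[v]\le\|v\|$ and $[u_1]\ge c$. Let $\delta$ be the largest relative error in this seminorm among the four inputs. By (11),
$$
[u^{++}+u^{--}-u^{+-}-u^{-+}]\le\delta\big([u^{++}]+[u^{--}]+[u^{+-}]+[u^{-+}]\big).
$$
Step 3 now gives
$$
\delta\ge\frac{1/\underline a-1/\bar a}{1/\underline a+1/\bar a}-C\ell^{-1/2}=\delta_*-C\ell^{-1/2}.
$$
Fix $\ell$ with $C\ell^{-1/2}\le\varepsilon$. If $c_\varepsilon$ is small enough, the hypothesis gives $H\le1/\ell$. Since $P\ge n/(4\ell^2(r+1))^m$, it also gives $M\le P$ and $t^2\le P/\ell^3$. In the $b$-bit case, all four coefficients take values in $\{\lambda,\Lambda\}$. ∎

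### C.3 Proof of Theorem 4.5

Let $\kappa=\bar a/\underline a$, so that $\delta_*=(\kappa-1)/(\kappa+1)$, and fix $\kappa'>\kappa$. Enumerate the monomials on $\mathbb R^m$ as $\varphi_1,\varphi_2,\dots$, and consider the $2p$ channels
$$
s(a)=\big(\langle a,\varphi_k\rangle,\ \langle1/a,\varphi_k\rangle\big)_{k\le p}.
$$
We claim that, for some $p$ and all $N\ge p$,
$$
|s(a)-s(a')|_\infty\le1/p\quad\Longrightarrow\quad\mathcal E(a)\le\kappa'\mathcal E(a'). \tag{12}
$$

Suppose not, and take counterexamples $a_p,a_p'$ on grids with $N_p\ge p$. Along a subsequence, the measures $h^m\sum_xa_p(x)\delta_x$ and $h^m\sum_xa_p(x)^{-1}\delta_x$ converge weakly to measures with bounded densities $A$ and $A'$, where $\lambda\le A\le\Lambda$. Polynomials are dense in $C(\overline\Omega)$, so $a_p'$ produces the same two limits.

The inequality $a+\lambda\Lambda/a\le\lambda+\Lambda$ passes to the limit as $A+\lambda\Lambda A'\le\lambda+\Lambda$. The arithmetic–geometric mean inequality then gives $AA'\le\kappa$ almost everywhere.

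Let $U\in H_0^1(\Omega)$ solve $-\nabla\cdot(A\nabla U)=1$, and put $\mathcal E_0=\int A|\nabla U|^2>0$. Inserting $v\in C_c^\infty(\Omega)$ in the first formula of (1) gives $\liminf\mathcal E(a_p')\ge2\int v-\int A|\nabla v|^2$. Letting $v\to U$, we obtain
$$
\liminf\mathcal E(a_p')\ge\mathcal E_0 .
$$

Next, let $\mathbf j$ be smooth near $\overline\Omega$, with $-\nabla\cdot\mathbf j=1$ there. Define the $i$-th component of $\mathbf j_h(x)$ as the mean of the $i$-th component of $\mathbf j$ over the face of $x+[-h/2,h/2]^m$ centered at $x+he_i/2$. By the divergence theorem $\nabla_h^*\mathbf j_h=\mathbf 1$, and $\mathbf j_h=\mathbf j+O(h)$. The second formula of (1) and the convexity of $s\mapsto1/s$ give
$$
\limsup\mathcal E(a_p)\le\int A'|\mathbf j|^2\le\kappa\int A^{-1}|\mathbf j|^2 .
$$
Such fields approximate $A\nabla U$ in $L^2$: dilate it about the center of $\Omega$, rescale it to restore the divergence, and mollify. Hence $\limsup\mathcal E(a_p)\le\kappa\mathcal E_0$. This contradicts $\mathcal E(a_p)>\kappa'\mathcal E(a_p')$ and proves (12).

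Define the Lipschitz function
$$
\Psi(s)=\max_a\big(\mathcal E(a)-\lambda^{-1}p\,|s-s(a)|_\infty\big).
$$
Since $\mathcal E\le1/\lambda$, (12) implies $\mathcal E(a)\le\Psi(s(a))\le\kappa'\mathcal E(a)$ for every $a$. The output
$$
\hat u_a=\frac{2\Psi(s(a))}{1+\kappa'}\,\frac{\mathbf 1}{\langle\mathbf 1,\mathbf 1\rangle}
$$
therefore has relative error at most $(\kappa'-1)/(\kappa'+1)$ in the mean pressure. Taking $\kappa'$ close to $\kappa$ and $M_\varepsilon=2p$ proves the first assertion. The second follows from Theorem 4.4, because $\operatorname{err}$ is nonincreasing in $M$ and $r$. ∎

### C.4 Proof of Theorem 4.6

Take $a=a_{\alpha,\beta}$, with $\alpha,\beta$ independent and uniform in $\{\pm1\}^P$. Here $\ell$ is a large constant, fixed below. If $H>1/\ell$, the hypothesis fails for small $c$ and there is nothing to prove. Write $u=u_a$ and $\hat u=\hat u_a$, and set
$$
p_i=\langle\nabla_h\hat u,\nabla_hw_i\rangle,\qquad
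q_i=\langle\nabla_h\hat u,\mathbf g_i1_{\square_i}\rangle .
$$
By Cauchy–Schwarz on each cell, $|p|+|q|\le CP^{-1/2}\|\nabla_h\hat u\|$.

The function $\nabla_h^*\nabla_hw_i$ is supported in $\square_i$, within distance $h$ of $\Sigma_i$. The function $\nabla_h^*(\mathbf g_i1_{\square_i})$ is supported within distance $h$ of $\partial\square_i$. Windows centered at such points contain no active point. Summation by parts thus shows that $p$ and $q$ are functions of $(s_1,\dots,s_M)$ alone, so they take at most $e^{CM_*}$ values.

Each of $\alpha$, $\beta$ and $(\alpha_i\beta_i)_i$ is uniform in $\{\pm1\}^P$. By Hoeffding's inequality and a union bound over the values of $(p,q)$,
$$
|\alpha\cdot p|+|\beta\cdot p|+\Big|\sum_i\alpha_i\beta_iq_i\Big|
\le(P/\ell)^{1/2}(2|p|+|q|)\le C\ell^{-1/2}\|\nabla_h\hat u\| \tag{13}
$$
with probability at least $1-6e^{CM_*-P/(2\ell)}$.

Assume (13), and use the test function $w=\sum_i(\alpha_i+\beta_i)w_i$. By (10), at the core points of cell $i$,
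$$
\mathbf a\nabla_hw=\bar a(\alpha_i+\beta_i)\nabla_hw_i+\frac{\Lambda-\lambda}2(1+\alpha_i\beta_i)\mathbf g_i .
$$
Both sides are bounded on the remaining fraction $C/\ell$ of points. By (8) and $\nabla_h^*\nabla_hu_1=\mathbf 1$,
$$
\sum_iq_i=\langle\nabla_h\hat u,\mathbf g\rangle=\langle\mathbf 1,\hat u\rangle+O(\ell^{-1/2})\|\nabla_h\hat u\| .
$$
Together with (13), these identities give
$$
\langle\mathbf a\nabla_h\hat u,\nabla_hw\rangle=\frac{\Lambda-\lambda}2\langle\mathbf 1,\hat u\rangle+O(\ell^{-1/2})\|\nabla_h\hat u\| .
$$
The true solution satisfies $\langle\mathbf a\nabla_hu,\nabla_hw\rangle=\langle\mathbf 1,w\rangle=O(\tau)$. Subtract the two equations, and use (2) and $\|\nabla_hu\|+\|\nabla_hw\|\le C$. This yields
$$
\mathcal E(a)\le C\|\nabla_h(\hat u-u)\|+C\ell^{-1/2}.
$$
By (1) and (8), $\mathcal E(a)\ge\mathcal E(1)/\Lambda\ge c$. Fixing $\ell$ large gives $\|\nabla_h(\hat u-u)\|\ge c$, and both error bounds follow using (2). For a small enough constant in the hypothesis, $CM_*\le P/(4\ell)$, which gives the stated probability. ∎

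### C.5 Auxiliary results

**Lemma C.1.** *The estimates (8) hold.*

*Proof.* The discrete maximum principle gives $0\le u_1\le x_j(1-x_j)/2$. The $j$-th forward difference of $u_1$ is discrete harmonic inside the box $\{x\in\Omega_h:x_j\le1-h\}$. It has absolute value at most $\frac12$ on the boundary of that box, and hence throughout.

Extend $u_1$ oddly in each variable, with period $2$. On this torus, the squared norms of all second differences sum to the squared norm of the discrete Laplacian, which is at most $2^m$. The discrete Poincaré inequality on each cell then bounds the norm of $\nabla_hu_1-\mathbf g$ on the union of the cells by $CH$. The uncovered points contribute $CH^{1/2}\le C\ell^{-1/2}$.

Finally, $\eta=\eta_{(1,\dots,1)}$ satisfies $0\le\eta\le2^{m/2}$ and $\|\eta\|=1$. Hence $\langle\mathbf 1,\eta\rangle\ge2^{-m/2}$, and so $\mathcal E(1)\ge2^{-m}/(\pi^2m)$. ∎

**Lemma C.2 (layered media).** *Let $a=a_{\alpha,\beta}$.*

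1. *If $\alpha_i=\beta_i\in\{\pm1\}$ for all but $8P/\ell$ cells, then $\|u_a-u_1/\underline a\|\le C\ell^{-1/2}$.*
2. *If $\alpha_i=-\beta_i\in\{\pm1\}$ for all but $8P/\ell$ cells, then $\|u_a-u_1/\bar a\|\le C\ell^{-1/2}$.*

*Proof.* If $v\in\mathbb X_h$ and $\nabla_h^*\mathbf j=\mathbf 1$, then $\|v-u_a\|_a^2=\langle\mathbf a\nabla_hv-\mathbf j,\nabla_h(v-u_a)\rangle$. Hence
$$
\|v-u_a\|\le C\|\mathbf a\nabla_hv-\mathbf j\|. \tag{14}
$$

In case 1, let $\mu=(1/\lambda-1/\Lambda)/2$, so that $1/a=1/\underline a-\mu\chi$ wherever $\chi=\pm1$. Take
$$
v=u_1/\underline a-\mu\sum_i\alpha_iw_i,\qquad\mathbf j=\nabla_hu_1 .
$$
At core points of nonexceptional cells, (10) gives $\mathbf a\nabla_hv-\mathbf j=a\mu\chi\,(\nabla_hu_1-\mathbf g)$.

In case 2, let $\mu'=(\Lambda-\lambda)/(2\bar a)$, and take
$$
v=u_1/\bar a,\qquad\mathbf j=\nabla_hu_1+\mu'\sum_i\alpha_i\zeta_i .
$$
At the same points, $\mathbf a\nabla_hv-\mathbf j=\mu'\chi\,(\nabla_hu_1-\mathbf g)$.

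In both cases the field is bounded by $C$ on the remaining fraction $C/\ell$ of points. The lemma follows from (8), (14) and $|w_i|\le C\tau\le C/\ell$. ∎

**Lemma C.3 (large fibers).** *Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$, and write $Z_t=Z+\{|z|\le t\}$.*

1. *If $F:\mathbb R^k\to\mathbb R^j$ is continuous and $1\le j\le k$, then some fiber $Z$ has $\gamma_k(Z_t)\ge0.9$ for $t^2=10j$.*
2. *If $F$ is a Borel map on $\mathbb R^k$ with at most $e^I$ values, the same holds for $t^2=4(I+3)$.*

*Proof.* Under the assumptions of part 1, Gromov's waist inequality ([26]; see [27, Theorem 1.1]) provides a fiber $Z$ with $\gamma_k(Z_t)\ge\gamma_j\{|z|\le t\}$ for all $t>0$. The right side is at least $1-j/t^2$.

For part 2, take a fiber with $\gamma_k(Z)\ge e^{-I}$. The Gaussian concentration inequality $\gamma_k(Z)(1-\gamma_k(Z_t))\le e^{-t^2/4}$ (see [29]) gives $1-\gamma_k(Z_t)\le e^{-3}<0.1$. ∎
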